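\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\newtheorem{defin}{Definition}

\begin{document}

\title{How Efficient Can an Eigenvector Filter Be? Bounds for Models with Spatial Errors and Endogenous Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eigenvector spatial filtering adds selected eigenvectors of a spatial weights matrix to a two-stage least squares regression. We ask how close the best selection can come to efficient weighting when the spatial dependence is in the errors. The selection may use the instruments, the controls and all true parameters, but not the realised errors. Let $\kappa$ bound the condition number of the error covariance and fix the number $k\geq2$ of regressors. Over designs whose leverage on each eigenvector is at most $1/\kappa$, the worst-case ratio of asymptotic variances has exact order $\kappa^{\alpha_k}$, where
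\[
\alpha_k=\frac{3^{k-1}-1}{2\cdot3^{k-1}-1}=\frac25,\ \frac8{17},\ \frac{26}{53},\ \ldots
\]
With one regressor the order is $\log\kappa$, and without filtering it is $\kappa$. A single control variable therefore turns a logarithmic loss into a polynomial one. In an example with paired units and autoregressive parameter $0.9$, every such filter has at least $3.5$ times the efficient asymptotic variance.
\end{abstract}

\section{Introduction}

Researchers who work with spatial data often want a single coefficient and regard the spatial process as a nuisance. Eigenvector Spatial Filtering (ESF), due to \citet{grif}, is designed for them: it leaves the process unspecified and adds some eigenvectors of the spatial weights matrix (SWM) to the regression. \citet{bct}, henceforth BCT, extend ESF to an endogenous regressor. They choose eigenvectors by two Lasso regressions and use them as controls in two-stage least squares (2SLS). Their limit theory treats the relevant set as known and assumes that it absorbs the spatial process up to a negligible error. In their simulations and application they stress the smaller standard errors that result. This paper asks how much precision a better choice of eigenvectors could deliver.

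We study a setting favourable to ESF, in which the spatial dependence lies in the errors, so that leaving out an eigenvector causes no omitted variable bias. In the eigenbasis of the SWM the errors are then uncorrelated, with variances between $1$ and some number $\kappa$. Controlling for an eigenvector deletes one of these rotated observations, whereas the efficient estimator reweights them. The question is how well deleting observations can imitate weighting them.

The case with no deletion is classical. By the Kantorovich inequality, least squares inflates the variance of a coefficient by at most $(1+\kappa)^2/(4\kappa)$, and this bound is attained. See \citet{watson}, the multi-parameter versions of \citet{bw} and \citet{knott}, and \citet{kd} for spatial errors. In time series, deletion and weighting correspond to the band spectrum regression of \citet{engle} and the efficient regression of \citet{hannan}. \citet{mx} discuss how discarding heteroskedastic observations can improve least squares, and \citet{mg} study a random effects version of ESF by simulation. We know of no earlier result giving the worst-case loss of the best subset with two or more regressors.

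Our contribution is to find the order of this loss for every fixed number $k$ of regressors, among designs in which no single eigenvector has leverage above $1/\kappa$. For $k=1$ an elementary argument gives $\log\kappa$, which suggests that filtering is almost as good as weighting. This fails as soon as there is a control. For $k\ge2$ the order is $\kappa^{\alpha_k}$, where
\begin{equation}\label{alpha}
\alpha_k=\frac{3^{k-1}-1}{2\cdot3^{k-1}-1}.
\end{equation}
The exponent is $2/5$ with one control and increases to $1/2$. The lower bound uses Gaussian regressors. It is available for any SWM and any such error process with a growing number of variances near each end of the range. The upper bound is an existence result, obtained from a nonconvex variational problem. The filter it produces depends on the regressors, and we show that simply removing the noisiest eigenvectors first can leave a loss of order $\kappa$.

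The lower bound covers every set of eigenvectors chosen without the realised errors, and every selection rule that is consistent for such a set. This is the kind of selection treated by the theory of BCT. It does not cover outcome-dependent rules that have no such limit.

Section \ref{sec:model} sets out the model and the estimators. Section \ref{sec:theory} states the two bounds, Section \ref{sec:app} applies them to autoregressive errors, and Section \ref{sec:conc} concludes.

\section{Structural model and estimators}\label{sec:model}

\subsection{Underlying model}

Let $\bm W$ be a symmetric $n\times n$ SWM and $\bm E$ an orthonormal matrix of its eigenvectors. We consider
\begin{align}
\bm y&=\bm X_1\bm\beta_1+\bm x_2\beta_2+\bm\varepsilon,\label{second}\\
\bm x_2&=\bar{\bm x}_2+\bm u,\qquad \bar{\bm x}_2=\bm X_1\bm\zeta_1+\bm Z_2\bm\zeta_2.\label{first}
\end{align}
Here $\bm X_1$ holds $k-1$ exogenous controls, $\bm Z_2$ holds $q$ instruments, and $\beta_2$ is the parameter of interest. The covariance of $\bm\varepsilon$ is $\bm E\diag(g_1,\ldots,g_n)\bm E'$. This form includes spatial autoregressive and moving average errors of any order in $\bm W$. First-order autoregressive errors give the common-factor case of the system that BCT simulate.

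One may also add to either equation fixed loadings on a known set of eigenvectors, as BCT do. If every estimator controls for that set, our results apply to the remaining coordinates.

\subsection{Filtered 2SLS and its benchmark}

A \emph{filter} is a set $\Omega\subseteq\{1,\ldots,n\}$ of eigenvectors used as controls. It is convenient to index it by the complement $K=\Omega^c$, the coordinates that are kept. Write $\hat\beta_2(K)$ for the 2SLS estimate with controls $[\bm X_1,\bm E_\Omega]$ and instruments $\bm Z_2$. This is the last step of the BCT procedure.

Let $\bm d_1',\ldots,\bm d_n'$ be the rows of $\bm E'[\bm X_1,\bar{\bm x}_2]$, which we call the \emph{design}, and let $\bm c=(0,\ldots,0,1)'\in\R^k$. We write $|\cdot|$ for the Euclidean norm.

\begin{defin}\label{def}
Let $\bm a(K)\in\R^n$ be the shortest vector supported on $K$ with $\sum_ja_j\bm d_j=\bm c$. Put
\[
V(K)=\sum_jg_ja_j(K)^2,\qquad \bm J=\sum_j\frac{\bm d_j\bm d_j'}{g_j},\qquad V_*=\bm c'\bm J^{-1}\bm c,
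\]
with $V(K)=\infty$ if no such vector exists. The loss of the best filter and the maximal leverage are
\[
\cR=\min_K\frac{V(K)}{V_*},\qquad h=\max_j\frac{\bm d_j'\bm J^{-1}\bm d_j}{g_j}.
\]
\end{defin}

The numbers $V(K)$, $V_*$ and $h$ do not change if one invertible matrix is applied to $\bm c$ and to every $\bm d_j$. We may therefore work with any $\bm c\neq\bm0$.

\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}

Probabilities are conditional on $(\bm W,\bm X_1,\bm Z_2)$. In limits as $n\to\infty$, the numbers $k$, $q$ and $\kappa$ are fixed.

\begin{assump}[Design and errors]\label{as:dgp}
$\;$
\begin{enumerate}
\item The basis $\bm E$ depends on $\bm W$ alone, and $[\bm X_1,\bar{\bm x}_2]$ has rank $k$.
\item $\bm\varepsilon\sim N(\bm0,\bm E\diag(g_j)\bm E')$ with $1\le g_j\le\kappa$.
\item The spectral norm of $\E[\bm u\bm u']$ is bounded in $n$.
\end{enumerate}
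\end{assump}

\begin{assump}[Selection]\label{as:sel}
The set $K$ is a function of $(\bm W,\bm X_1,\bm Z_2)$ and of the true parameters, including the $g_j$, and $V(K)<\infty$.
\end{assump}

The lower limit $1$ on the variances is a choice of units. The dependence between $\bm\varepsilon$ and $\bm u$ is unrestricted. Normality serves only to turn statements about variances into statements about distributions. Assumption \ref{as:sel} places no limit on the number of eigenvectors.

\begin{lem}\label{lem:clt}
Under Assumptions \ref{as:dgp} and \ref{as:sel}, if $V(K)\to0$ then
\[
V(K)^{-1/2}\big(\hat\beta_2(K)-\beta_2\big)\to_dN(0,1).
\]
\end{lem}

\textbf{Proof:} See Appendix \ref{app:prelim}.

Applied to the whitened system, Lemma \ref{lem:clt} shows that $V_*$ is the asymptotic variance of 2SLS after a generalised least squares transformation of all variables. Thus $\cR$ compares the best filter with efficient weighting. Two elementary facts put our main results in context.

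\begin{prop}\label{prop:easy}
(a) If $k=1$, then $\cR\le1+\log\kappa$ for every design. There are designs and variances with arbitrarily small $h$ and $\cR\geq\frac12\log\kappa$.

(b) If $k=2$ and $\kappa\geq2$, there are designs and variances with arbitrarily small $h$ such that $V(K)/V_*\geq\kappa/16$ whenever $g_j\le g_l$ for all $j\in K$ and $l\notin K$.
\end{prop}

\textbf{Proof:} See Appendix \ref{app:prelim}.

The filters in part (b) remove the eigenvectors with the largest error variances first. They achieve the upper bound in part (a), yet with one control their worst case is of the same order as that of no filter at all.

\subsection{A lower bound for all filters}

\begin{theorem}\label{thm:lower}
Let $k\geq2$. Take any sequence of SWMs and errors as in Assumption \ref{as:dgp} for which both $\#\{j:g_j\geq\kappa/2\}$ and $\#\{j:g_j\le2\}$ tend to infinity. There is a Gaussian design with one instrument and $k-1$ controls for which, almost surely, $h\to0$, $V_*\to0$ and
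\[
\liminf_{n\to\infty}\cR\ \geq\ \ell:=\frac{\kappa^{\alpha_k}}{24k}.
\]
In this design, for every sequence of filters satisfying Assumption \ref{as:sel} and every $x>0$,
\begin{equation}\label{conc}
\limsup_{n\to\infty}\p\Big(|\hat\beta_2(K)-\beta_2|\le x\sqrt{V_*}\Big)\le\p\big(|N(0,\ell)|\le x\big).
\end{equation}
\end{theorem}

\textbf{Proof:} See Appendix \ref{app:lower}.

Inequality \eqref{conc} carries over to any data-driven $\hat K$ with $\p(\hat K=K)\to1$.

The exponent $2/5$ can be explained informally. Suppose the target is the sum of two coefficients. The first can be learned only from noisy coordinates, of variance $\kappa$. The second is best learned from quiet ones, but the noisy coordinates carry a small share $s^2$ of the information about it. If all noisy coordinates are kept they can dominate the fit, at a cost of about $s^{-2}$. Alternatively, one keeps the fraction $\delta$ of them on which the second regressor is smallest. The cost is then about $1/\delta+\kappa^2s^2\delta^3$, whose minimum is of order $(\kappa s)^{1/2}$. At $s=\kappa^{-1/5}$ both choices cost $\kappa^{2/5}$. Each further control lets the design pose this dilemma at one more scale.

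\subsection{A matching upper bound}

The next result shows that low-leverage designs cannot be worse than this, whatever the shape of the regressors and however many variance levels there are.

\begin{theorem}\label{thm:upper}
For each $k\geq2$ there is a constant $C_k$ such that, for every $n$, every design of rank $k$ and all variances $g_j\in[1,\kappa]$,
\[
\cR\le C_k\big(\kappa^{\alpha_k}+h\kappa\big).
\]
\end{theorem}

\textbf{Proof:} See Appendix \ref{app:upper}.

The difficulty is a circularity. The weights of a filter have the form $a_j(K)=\bm d_j'\bm v$ for $j\in K$. One would like to keep noisy coordinates only where $|\bm d_j'\bm v|$ is small, but $\bm v$ itself depends on $K$. The proof constructs a function whose interior maximum gives a compatible pair, with fractional inclusion of coordinates. The term $h\kappa$ is the cost of rounding the fractions.

Theorems \ref{thm:lower} and \ref{thm:upper} together give the result stated in the introduction.

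\begin{cor}\label{cor}
Let $k\geq2$. The supremum of $\cR$ over all $n$, all variances in $[1,\kappa]$ and all designs with $h\le1/\kappa$ lies between $\kappa^{\alpha_k}/(24k)$ and $2C_k\kappa^{\alpha_k}$.
\end{cor}

For fixed $\kappa$ the leverage condition holds in large samples whenever $h\to0$.\footnote{If the constant vector is proportional to a column of $\bm E$, an intercept gives that coordinate leverage one. The intercept and that coordinate should then be removed together before the results are applied.}

\section{Application to autoregressive errors}\label{sec:app}

Let $\bm\varepsilon$ be a Gaussian first-order spatial autoregression with parameter $\rho\in(0,1)$, and let the extreme eigenvalues of $\bm W$ be $\pm1$. After scaling, the eigenvalue $\lambda_j$ has $g_j=(1+\rho)^2/(1-\rho\lambda_j)^2$, so
\[
\kappa=\Big(\frac{1+\rho}{1-\rho}\Big)^2.
\]
The row-normalised rook matrix of a square torus of even side has a positive fraction of its eigenvalues in any neighbourhood of either endpoint, so Theorem \ref{thm:lower} applies. As $\rho\to1$, the Kantorovich bound for unfiltered 2SLS grows like $(1-\rho)^{-2}$. On large tori, the worst loss of the best filter over low-leverage designs grows like $(1-\rho)^{-4/5}$ with one control and like $(1-\rho)^{-16/17}$ with two.

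The general constants are conservative, but the loss can be substantial at ordinary values of $\rho$. Suppose the units come in pairs, with $w_{ij}=1$ for partners and $0$ otherwise. For $k=2$, the design of Theorem \ref{thm:lower} can be built from two independent Gaussian fields. The field $\bm f_1$ has variance $\kappa$ along eigenvectors with eigenvalue $1$ and variance zero along the others, so it is a pair-level variable. The field $\bm f_2$ has variances $\kappa^{3/5}$ and $1$, so it is an autoregression less persistent than the errors. The instrument is $\bm f_1=\bar{\bm x}_2$ and the control is $\bm f_2-\bm f_1$.

\begin{prop}\label{prop:pairs}
In the paired design with $0.7\le\rho<1$, almost surely
\[
\liminf_{n\to\infty}\cR\geq\frac13\Big(\frac{1+\rho}{1-\rho}\Big)^{4/5}.
\]
\end{prop}

\textbf{Proof:} See Appendix \ref{app:lower}.

The bound exceeds $1.9$ at $\rho=0.8$, the largest value in the simulations of BCT. It exceeds $3.5$ at $\rho=0.9$ and $6.2$ at $\rho=0.95$. Efficient weighting in this example requires only two variances.

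\section{Conclusion}\label{sec:conc}

We have measured how far the choice of eigenvectors can improve filtered 2SLS when the errors are spatially correlated and the choice does not use the realised errors. For a fixed number $k\geq2$ of regressors and leverage at most $1/\kappa$, the best filter reduces the worst-case loss from order $\kappa$ to order $\kappa^{\alpha_k}$, and no further. A better selection rule of this kind therefore cannot replace weighting.

Three questions remain open. We do not know whether the term $h\kappa$ in Theorem \ref{thm:upper} is needed. Our filter uses the true variances and first-stage coefficients, and we have not studied a feasible version. Finally, our bounds do not describe Lasso selection when the selected set continues to depend on the realised errors in large samples.

\appendix

\section{Auxiliary lemmas and proofs}

Throughout, $\bm e_1,\ldots,\bm e_k$ are the coordinate vectors of $\R^k$, and $C$ denotes a positive constant that depends only on $k$ and may change from line to line. We put
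\[
N=3^{k-1}-1,\qquad L=\kappa^{\alpha_k}=\kappa^{N/(2N+1)}.
\]

\subsection{Preliminary results}\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:clt}]
Let $\bm M$ project off $[\bm X_1,\bm E_\Omega]$ and let $\bm\Pi$ project on the columns of $\bm M\bm Z_2$. Put $\tilde{\bm x}=\bm M\bar{\bm x}_2$ and $\bm a=\tilde{\bm x}/|\tilde{\bm x}|^2$. This is the shortest vector orthogonal to $[\bm X_1,\bm E_\Omega]$ with $\bm a'\bar{\bm x}_2=1$, so $\bm a=\bm E\bm a(K)$. Since $\bm\Pi\bm x_2=\tilde{\bm x}+\bm\Pi\bm u$,
\[
\hat\beta_2(K)-\beta_2=\frac{\bm x_2'\bm\Pi\bm\varepsilon}{\bm x_2'\bm\Pi\bm x_2}
=\frac{\bm a'\bm\varepsilon+|\bm a|^2\bm u'\bm\Pi\bm\varepsilon}{1+2\bm a'\bm u+|\bm a|^2\bm u'\bm\Pi\bm u}.
\]
We have $\bm a'\bm\varepsilon\sim N(0,V(K))$, $|\bm a|^2\le V(K)$ and $\bm a'\bm u=O_p(|\bm a|)$. Also $|\bm\Pi\bm u|$ and $|\bm\Pi\bm\varepsilon|$ are $O_p(1)$, because $\bm\Pi$ has rank at most $q$. The claim follows.
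\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:easy}]
(a) This is a standard level-set argument. Let $A(t)=\sum_{g_j\le t}d_j^2$ and $V_0=\min_KV(K)$. The set $K=\{j:g_j\le t\}$ has $V(K)\le t/A(t)$, so $A(t)\le t/V_0$. Hence
\[
\frac1{V_*}=\frac{A(\kappa)}\kappa+\int_1^\kappa\frac{A(t)}{t^2}\,dt\le\frac{1+\log\kappa}{V_0}.
\]
For the example, take all $d_j=1$ and use each variance $1,2,\ldots,\lfloor\kappa\rfloor$ exactly $m$ times. The $i$th smallest variance is at least $i/m$, so $V(K)\geq1/(2m)$ for every $K$. On the other hand $1/V_*\geq m\log\kappa$ and $h\le1/m$.

(b) Let $\bm c=(1,1)'$. Take $m$ copies of each of three rows: $(0,1)$ with variance $1$, $(0,1)$ with variance $\kappa/2$, and $(\sqrt\kappa,0)$ with variance $\kappa$. Then $V_*\le2/m$ and $h\le1/m$. If $V(K)<\infty$, then $K$ contains a row of the third kind. By the ordering it contains all rows of the first two kinds, and each gets weight $1/(2m)$. Thus $V(K)\geq\kappa/(8m)$.
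\end{proof}

\subsection{The lower bound}\label{app:lower}

The first lemma limits the second moments that can be produced by selecting from a Gaussian sample.

\begin{lem}\label{lem:gauss}
Let $\bm\nu\sim N(\bm0,\bm I_k)$, let $w:\R^k\to[0,1]$ be measurable, and put $\bm G=\E[w(\bm\nu)\bm\nu\bm\nu']$. For every $\bm z\in\R^k$,
\[
|\bm G\bm z|^2\le\bm z'\bm G\bm z,\qquad |\bm G\bm z|^3\,|\bm z|\le2(\bm z'\bm G\bm z)^2.
\]
\end{lem}

\begin{proof}
The first inequality holds because $\bm0\preceq\bm G\preceq\bm I$. For the second, we may take $|\bm z|=1$ and write $\bm z'\bm G\bm z=x^3$ with $x>0$. Let $\bm p$ be a unit vector orthogonal to $\bm z$. Then $A=\bm p'\bm\nu$ and $B=\bm z'\bm\nu$ are independent standard normals. For $\lambda>0$, bounding the density of $B$ by $(2\pi)^{-1/2}$ gives
\[
\bm p'\bm G\bm z\le\lambda x^3+\E(AB-\lambda B^2)_+\le\lambda x^3+\frac{\E|A|^3}{6\sqrt{2\pi}\,\lambda^2}=\lambda x^3+\frac1{3\pi\lambda^2}.
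\]
At $\lambda=1/(2x)$ the right side is less than $x^2$. Together with the first inequality, this gives
\[
|\bm G\bm z|^2\le\min(x^3,\,x^6+x^4)\le\tfrac32x^4,
\]
where we use the first entry for $x\geq2/3$ and the second otherwise. Finally $(3/2)^{3/2}<2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{The design.} Put $t=\kappa^{1/(2N+1)}$, $s_i=t^{-(3^{i-1}-1)/2}$ and $\bm S=\diag(s_1,\ldots,s_k)$. Then
\begin{equation}\label{scales}
s_1=1,\qquad s_k^{-2}=L,\qquad \kappa s_{i+1}/s_i^3=\kappa/t=L^2\quad(i<k).
\end{equation}
Choose disjoint index sets $I_1,\ldots,I_k$ of a common size $m\to\infty$, with $g_j\geq\kappa/2$ on $I_1$ and $g_j\le2$ on the others. Attach to the members of each set the first $m$ terms $\bm\nu_j$ of its own i.i.d.\ $N(\bm0,\bm I_k)$ sequence, the $k$ sequences being independent. Set
\[
\bm d_j=\sqrt\kappa\,\bm S\bm\nu_j\quad(j\in I_1),\qquad \bm d_j=(\bm e_i'\bm\nu_j)\bm e_i\quad(j\in I_i,\ i\geq2),
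\]
and $\bm d_j=\bm0$ otherwise. Let $[\bm f_1,\ldots,\bm f_k]$ be $\bm E$ times the matrix with these rows. Take $\bm Z_2=\bar{\bm x}_2=\bm f_1$ and $\bm X_1=[\bm f_2-\bm f_1,\ldots,\bm f_k-\bm f_1]$. In the coordinates of the $\bm d_j$ just defined, the target is $\bm c=(1,\ldots,1)'$.

By the strong law, $\bm J/m\succeq(\frac12-o(1))\bm I$ and $\max_j|\bm\nu_j|^2=o(m)$ almost surely. Hence $h\to0$ and $\limsup mV_*\le2k$. We work on the almost sure event where, in addition, the empirical law of the $\bm\nu_j$ in each set converges to $N(\bm0,\bm I_k)$, together with its second moments.

\emph{Passing to the limit.} Take any sequence of sets $K$ with $V(K)<\infty$, and let $\bm G_n=m^{-1}\sum_{j\in K\cap I_1}\bm\nu_j\bm\nu_j'$. The shortest weights have the form $a_j(K)=\bm d_j'\bm v_n/m$ on $K$, where
\begin{equation}\label{normal}
\bm c=\kappa\bm S\bm G_n\bm S\bm v_n+\diag(0,p_{2n},\ldots,p_{kn})\bm v_n,\qquad 0\le p_{in}\le1+o(1).
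\end{equation}
Counting only the rows in $I_1$,
\[
mV(K)\geq\tfrac12Q_n,\qquad Q_n=\kappa^2\bm v_n'\bm S\bm G_n\bm S\bm v_n.
\]
We show that $\liminf Q_n\geq L/6$, which proves the bound on $\cR$.

The measures $m^{-1}\sum_{j\in K\cap I_1}\delta_{\bm\nu_j}$ are dominated by the empirical laws. They are therefore tight, with uniformly integrable second moments, and their weak limits are dominated by $N(\bm0,\bm I_k)$. So every subsequence has a further subsequence along which $p_{in}\to p_i\in[0,1]$ and $\bm G_n\to\bm G$, with $\bm G$ as in Lemma \ref{lem:gauss}.

The first coordinate of \eqref{normal} and the Cauchy--Schwarz inequality give $1\le\|\bm G_n\|Q_n$. If $\bm G=\bm0$, then $Q_n\to\infty$. Otherwise $\bm G$ is positive definite, since the limiting measure has a density. Then $\bm v_n\to\bm v$ and $Q_n\to Q$ for some $\bm v$ and $Q$. Put $\bm\psi=\kappa\bm G\bm S\bm v$. Equation \eqref{normal} and Lemma \ref{lem:gauss}, with $\bm z=\kappa\bm S\bm v$, give
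\begin{equation}\label{limit}
\psi_1=1,\qquad s_i\psi_i+p_iv_i=1\ \ (i\geq2),\qquad Q\geq|\bm\psi|^2,\qquad 2Q^2\geq\kappa|\bm S\bm v|\,|\bm\psi|^3.
\end{equation}

\emph{Every scale is costly.} Let $r$ be the largest index with $s_r|\bm\psi|\geq1/2$. It exists because $\psi_1=1$. If $r=k$, then $Q\geq1/(4s_k^2)=L/4$. If $r<k$, then $|s_{r+1}\psi_{r+1}|<1/2$, so $|v_{r+1}|\geq1/2$. By \eqref{scales} and \eqref{limit},
\[
2Q^2\geq\frac{\kappa s_{r+1}}2\cdot\frac1{8s_r^3}=\frac{L^2}{16}.
\]
In both cases $Q\geq L/6$.

\emph{The probability bound.} Along subsequences with $V(K)\to0$, inequality \eqref{conc} follows from Lemma \ref{lem:clt}. With one instrument the estimation error is exactly $\bm a'\bm\varepsilon/(1+\bm a'\bm u)$, where $\bm a'\bm\varepsilon\sim N(0,V(K))$ and $\bm a'\bm u=O_p(V(K)^{1/2})$. Along subsequences with $V(K)$ bounded away from zero, the error is thus bounded away from zero in probability. As $V_*\to0$, the probability in \eqref{conc} then tends to zero.
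\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pairs}]
Use the preceding construction with $k=2$, where $I_1$ and $I_2$ index the two eigenspaces. The variances are exactly $\kappa$ and $1$, so $mV(K)\geq Q_n$ and $\limsup mV_*\le2$. It suffices to deduce $Q\geq2L/3$ from \eqref{limit}.

Since $\rho\geq0.7$, we have $\kappa\geq32$ and $L\geq4$. Put $x=s_2\psi_2$. Then $|\bm\psi|^2=1+Lx^2$, $|v_2|\geq|1-x|$ and $\kappa s_2=L^2$. If $x\geq0.82$, then $Q\geq Lx^2\geq2L/3$. If $x<0.82$, then
\[
2Q^2\geq L^2(1-x)(1+Lx^2)^{3/2}\geq L^2(1-x)(1+6x^2).
\]
The cubic $(1-x)(1+6x^2)$ is at least $1$ for $x\le0$. It exceeds $0.95$ at its only local minimum $x=(2-\sqrt2)/6$, and it exceeds $0.9$ at $x=0.82$. It is therefore at least $8/9$ on this range, and again $Q\geq2L/3$.
\end{proof}

\subsection{The upper bound}\label{app:upper}

We use the Poincar\'e--Miranda theorem \citep[see][]{kulpa}: a continuous map $f:[-\Delta,\Delta]^k\to\R^k$ has a zero if, for each $i$, $f_i\geq0$ on the face $x_i=\Delta$ and $f_i\le0$ on the face $x_i=-\Delta$.

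The main lemma treats $k$ clusters of rows, one near each axis. The first $r$ clusters are noisy, and their rows lie within $\theta$ of the span of the first $r$ axes. As in Dupin's classical theorem on floating bodies, the proof uses the fact that the derivative of the mass of a half-space involves only points near its boundary.

\begin{lem}\label{lem:key}
Let $0\le r\le k$, $0<\sigma\le1$, $0\le\theta\le1$, $1\le g_0\le g_+$ and $0<g_-\le g_+$. Let $I_1,\ldots,I_k$ be disjoint sets of rows, written as $\bm d_j=\sqrt{g_jm_j}\,\bm b_j$ with $m_j>0$, and put $M_i=\sum_{j\in I_i}m_j$. Suppose that $\|\bm c\|_1\le1$ and that, for each $j\in I_i$:
\begin{enumerate}
\item $\|\bm b_j-\bm e_i\|_1\le1/4$;
\item if $i\le r$, then $M_i\geq\sigma^2$, $g_-\le g_j\le g_+$ and $\sum_{l>r}|b_{jl}|\le\theta$;
\item if $i>r$, then $M_i\geq1$ and $1\le g_j\le g_0$.
\end{enumerate}
Then some $K\subseteq\bigcup_iI_i$ satisfies
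\[
V(K)\le C\big\{B+(g_++B^2)\max_jm_j\big\},\qquad B=\sqrt{g_0}+\frac{\sqrt{g_+\theta}}\sigma+\frac{\sqrt{g_+/g_-}}{\sigma^2}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: the objective.} Put $\gamma=1/(\sigma^2g_-)$ and
\[
R_H=2500(\gamma+\theta),\qquad R_B=2500(\gamma+1),
\]
so that $\theta R_B\le R_H\le R_B$. Let $R_i=R_H$ for $i\le r$ and $R_i=R_B$ for $i>r$. For $j\in I_i$ define $\eta_j>0$ by $\eta_j^2=24R_i/(M_ig_j)$. Since $R_i\geq2500/(M_ig_j)$, we have $\eta_j\le R_i/10$.

Let $\chi(x)$ equal $0$ for $x\le0$, $3x^2-2x^3$ on $[0,1]$, and $1$ for $x\geq1$. Define
\[
F_i^\pm(\bm v)=\frac1{M_i}\sum_{j\in I_i}m_j\chi(\pm\bm b_j'\bm v/\eta_j),\qquad \Phi_i=(2F_i^+-1)_+-(2F_i^--1)_+.
\]
Because $F_i^++F_i^-\le1$, at most one term of $\Phi_i$ is nonzero. Hence $\Phi_i^2$ is continuously differentiable. Also $\Phi_i$ is nondecreasing in each $\bm b_j'\bm v$. We maximise
\[
\Psi(\bm v)=\bm c'\bm v-\sum_{i=1}^kR_i\Phi_i(\bm v)^2
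\]
over the closed set
\[
\mathcal D=\Big\{\bm v:\ \min_{j\in I_i}\bm b_j'\bm v\le R_i/10\ \text{ and }\ \max_{j\in I_i}\bm b_j'\bm v\geq-R_i/10\ \text{ for all }i\Big\}.
\]
Outside $\mathcal D$ some $|\Phi_i|$ equals $1$. So $\mathcal D$ contains the open set $\{\max_i|\Phi_i|<1\}$, which contains $\bm0$.

\emph{Step 2: bounds on $\mathcal D$.} Let $\bm v\in\mathcal D$. Condition 1 gives $|v_i|\le R_i/10+\|\bm v\|_\infty/4$, so $\|\bm v\|_\infty\le R_B/7$. In particular $\mathcal D$ is compact.

If $r\geq1$, put $\bar v=\max_{i\le r}|v_i|$. For $i\le r$ and $j\in I_i$, conditions 1 and 2 give
\[
|\bm b_j'\bm v-v_i|\le\bar v/4+\theta\|\bm v\|_\infty\le\bar v/4+R_H/7.
\]
Thus $\bar v\le R_H/10+\bar v/4+R_H/7$, so $\bar v\le R_H/3$. It follows that
\begin{equation}\label{top}
|\bm b_j'\bm v|\le0.6R_H\qquad(j\in I_i,\ i\le r).
\end{equation}

\emph{Step 3: the maximum is interior.} From now on let $\bm v$ maximise $\Psi$ on $\mathcal D$. Since $\Psi(\bm v)\geq\Psi(\bm0)=0$ and $\bm c'\bm v\le R_B/7$, we have $\Phi_i(\bm v)^2\le1/7$ for $i>r$.

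On the cube $\|\bm x\|_\infty\le0.8R_H$, define
\[
f_i(\bm x)=\Phi_i(\bm v+\bm x)\quad(i\le r),\qquad f_i(\bm x)=\Phi_i(\bm v+\bm x)-\Phi_i(\bm v)\quad(i>r).
\]
On the face $x_i=0.8R_H$, condition 1 gives $\bm b_j'\bm x\geq0.6R_H$ for all $j\in I_i$. Therefore $f_i\geq0$ there, by \eqref{top} if $i\le r$ and by monotonicity if $i>r$. In the same way $f_i\le0$ on the opposite face. By the Poincar\'e--Miranda theorem, $f$ has a zero $\bm x$.

At $\bm v+\bm x$ every $|\Phi_i|$ is less than $1$, so this point lies in $\mathcal D$. The inequality $\Psi(\bm v)\geq\Psi(\bm v+\bm x)$ now gives
\[
R_H\sum_{i\le r}\Phi_i(\bm v)^2\le-\bm c'\bm x\le0.8R_H.
\]
Hence every $|\Phi_i(\bm v)|<1$. So $\bm v$ is interior to $\mathcal D$ and $\nabla\Psi(\bm v)=\bm0$.

\emph{Step 4: a fractional filter.} For $j\in I_i$ put
\[
\tau_j=\sign(\Phi_i(\bm v))\,\bm b_j'\bm v/\eta_j,\qquad w_j=|\Phi_i(\bm v)|(1-\tau_j)\bm1\{0<\tau_j<1\}\in[0,1].
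\]
Using $\chi'(x)=6x(1-x)$ on $[0,1]$ and the definition of $\eta_j$, the equation $\nabla\Psi(\bm v)=\bm0$ becomes
\begin{equation}\label{frac}
\bm c=\sum_jw_j(\bm d_j'\bm v)\bm d_j=\sum_j\omega_j\bm b_j,\qquad \omega_j=w_jg_jm_j\,\bm b_j'\bm v.
\end{equation}
Within each cluster the nonzero $\omega_j$ have a common sign. Condition 1 therefore gives $1\geq\|\bm c\|_1\geq\frac34\sum_j|\omega_j|$. Moreover $|\bm b_j'\bm v|\le\eta_j$ whenever $w_j>0$. Consequently
\begin{equation}\label{cost}
\sum_jw_jg_j(\bm d_j'\bm v)^2=\sum_j|\omega_j|\,g_j|\bm b_j'\bm v|\le\tfrac43\max_jg_j\eta_j\le CB.
\end{equation}
The last step uses $g_j\eta_j\le C\sqrt{g_+(\gamma+\theta)}/\sigma$ for $i\le r$ and $g_j\eta_j\le C\sqrt{g_0(\gamma+1)}$ for $i>r$. Similarly, if $j\in I_i$ and $w_j>0$,
\begin{equation}\label{single}
g_+(\bm d_j'\bm v)^2\le24g_+R_im_j/M_i\le C(g_++B^2)m_j.
\end{equation}

\emph{Step 5: rounding.} We use the usual vertex argument from linear programming. Keep $\bm v$ fixed. Consider all weights in $[0,1]$ that vanish where $w$ does and satisfy the first equality in \eqref{frac}. Among them, minimise the left side of \eqref{cost}, which is linear in the weights. There are $k$ equality constraints, so a minimising vertex $w^*$ has at most $k$ entries strictly between $0$ and $1$.

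Let $K=\{j:w_j^*>0\}$ and $\tilde a_j=w_j^*\bm d_j'\bm v$. Then $\sum_j\tilde a_j\bm d_j=\bm c$. Hence $\bm a(K)$ is the orthogonal projection of $\tilde{\bm a}$ on the space of vectors $(\bm d_j'\bm z)_{j\in K}$, $\bm z\in\R^k$. Comparing with $\bm z=\bm v$,
\[
|\bm a(K)-\tilde{\bm a}|^2\le\sum_{j\in K}(1-w_j^*)^2(\bm d_j'\bm v)^2\le k\max_{j\in K}(\bm d_j'\bm v)^2.
\]
Finally $V(K)\le2\sum_jg_j\tilde a_j^2+2g_+|\bm a(K)-\tilde{\bm a}|^2$, and the claim follows from \eqref{cost} and \eqref{single}.
\end{proof}

The next two lemmas find such clusters in a general design.

\begin{lem}\label{lem:clusters}
For each $\delta>0$ there is $\mu=\mu(k,\delta)>0$ with the following property. Let $U\subseteq\R^k$ be a subspace of dimension $r$. Suppose the vectors $\bm z_j$ satisfy $\sum_j|\bm z_j|^2\le k$ and $\sum_j(\bm x'\bm z_j)^2\geq1/2$ for every unit $\bm x\in U$. Then there are index sets $I_1,\ldots,I_r$ and vectors $\bm p_i\in\{\bm z_j/|\bm z_j|:j\in I_i\}$ such that
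\[
\sum_{j\in I_i}|\bm z_j|^2\geq\mu,\qquad \big|\bm z_j/|\bm z_j|-\bm p_i\big|\le\delta\quad(j\in I_i),
\]
and the projections of $\bm p_1,\ldots,\bm p_r$ on $U$ span a parallelepiped of volume at least $(4k)^{-r/2}$.
\end{lem}

\begin{proof}
Partition the unit sphere into $n_\delta$ cells of diameter at most $\delta$, and put $\mu=1/(4n_\delta)$. Given $\bm p_1,\ldots,\bm p_{i-1}$, choose a unit $\bm x\in U$ orthogonal to them. The indices with $(\bm x'\bm z_j)^2\le|\bm z_j|^2/(4k)$ contribute at most $1/4$ to $\sum_j(\bm x'\bm z_j)^2$. The others therefore have $\sum|\bm z_j|^2\geq1/4$. At least $\mu$ of this sum comes from directions in one cell. Let $I_i$ be those indices and $\bm p_i$ one of their directions. Then $|\bm x'\bm p_i|\geq(4k)^{-1/2}$, which gives the volume bound by induction.
\end{proof}

\begin{lem}\label{lem:split}
Normalise a design so that $\bm J=\bm I$ and $|\bm c|=1$, and put $\bm\xi_j=\bm d_j/\sqrt{g_j}$. Let $g_0,g_-,g_+$ be as in Lemma \ref{lem:key}. Suppose the rows are partitioned into a set $\cB$ with $1\le g_j\le g_0$ and a set $\cH$ with $g_-\le g_j\le g_+$. Let $p$ be the number of eigenvalues of $\bm J_{\cH}=\sum_{j\in\cH}\bm\xi_j\bm\xi_j'$ that are at least $1/2$. Then for every $t\geq1$,
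\[
\cR\le C\big\{B_t+h(g_++B_t^2)\big\},\qquad B_t=\sqrt{g_0}+\sqrt{g_+/t}+t^{3^{k-\max(p,1)}-1}\sqrt{g_+/g_-}.
\]
\end{lem}

\begin{proof}
Rotate so that $\bm J_{\cH}=\diag(s_1^2,\ldots,s_k^2)$ with $1\geq s_1\geq\cdots\geq s_k\geq0$, and put $s_{k+1}=0$. Let $\delta\in(0,1/2)$ be a constant depending only on $k$, to be chosen below. Suppose first that $p\geq1$.

\emph{Finding a gap.} Let $r\geq p$ be the first index with $s_{r+1}\le\delta s_r^3/t$. We have $s_p^2\geq1/2$, and $s_{i+1}>\delta s_i^3/t$ for $p\le i<r$. Hence, writing $\vartheta=s_{r+1}/s_r$,
\begin{equation}\label{gap}
s_r^{-2}\le Ct^{3^{k-p}-1},\qquad \vartheta\le\delta s_r^2/t\le\delta.
\end{equation}

\emph{Finding clusters.} Let $U$ be the span of $\bm e_1,\ldots,\bm e_r$. Let $\bm T$ be the diagonal matrix with entries $s_r/s_i$ for $i\le r$ and $1$ for $i>r$. It is a contraction. Put $\bm z_j=\bm T\bm\xi_j$.

The vectors $\bm z_j/s_r$, $j\in\cH$, have a diagonal second moment matrix. Its entries are $1$ on $U$ and at most $\vartheta^2$ on $U^\perp$. Discard those whose component in $U^\perp$ exceeds $2\sqrt k\,\vartheta$ times their length. The squared lengths of the discarded vectors sum to at most $1/4$. Lemma \ref{lem:clusters} applies to the rest and to $U$, and gives $I_1,\ldots,I_r\subseteq\cH$.

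The vectors $\bm z_j$, $j\in\cB$, have second moment matrix $\bm T(\bm I-\bm J_{\cH})\bm T\preceq\bm I$, whose entries on $U^\perp$ are at least $1-s_{r+1}^2\geq1/2$. Lemma \ref{lem:clusters} applies to them and to $U^\perp$, and gives $I_{r+1},\ldots,I_k\subseteq\cB$.

\emph{Changing coordinates.} Let $\bm P$ have as columns the projections of $\bm p_1,\ldots,\bm p_r$ on $U$, followed by $\bm p_{r+1},\ldots,\bm p_k$. It is block triangular, its columns have length at most $1$, and $|\det\bm P|\geq(4k)^{-k/2}$. So $\|\bm P^{-1}\|$ is bounded in terms of $k$, independently of $\delta$.

Put $\bm b_j=\bm P^{-1}\bm z_j/|\bm z_j|$. There is a constant $C_0$, independent of $\delta$, such that $\|\bm b_j-\bm e_i\|_1\le C_0\delta$ for $j\in I_i$. Since $\bm P^{-1}U=U$, we may also assume that $\sum_{l>r}|b_{jl}|\le C_0\vartheta$ when $i\le r$. Now fix $\delta$ with $C_0\delta\le1/4$. This also makes the sets $I_i$ disjoint.

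The map $\mu^{-1/2}\bm P^{-1}\bm T$ sends $\bm d_j$ to $\sqrt{g_jm_j}\,\bm b_j$, where $m_j=|\bm z_j|^2/\mu\le h/\mu$. It sends $\bm c$ to a vector of $\ell_1$-norm at most $C$. As $V(K)$ is homogeneous of degree two in $\bm c$, Lemma \ref{lem:key} applies with $\sigma=s_r$ and $\theta=C_0\vartheta$. By \eqref{gap}, its $B$ is at most $CB_t$. Since $V_*=1$, the claim follows.

If $p=0$, then $\sum_{j\in\cB}\bm\xi_j\bm\xi_j'\succeq\bm I/2$. Take $r=0$ and $\bm T=\bm I$, draw all $k$ clusters from $\cB$, and apply Lemma \ref{lem:key} with $\sigma=1$ and $\theta=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Normalise so that $\bm J=\bm I$ and $|\bm c|=1$. Let $\cB=\{j:g_j\le L\}$ and $\cH=\{j:g_j>L\}$, and define $p$ as in Lemma \ref{lem:split}. For a set $A$ of rows write $\bm J_A=\sum_{j\in A}\bm\xi_j\bm\xi_j'$.

\emph{Case $p\geq2$.} Apply Lemma \ref{lem:split} with $g_0=g_-=L$, $g_+=\kappa$ and $t=\kappa^{1/(2N+1)}$, so that $L=t^N$. Since $3^{k-p}\le(N+1)/3$,
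\[
B_t\le\sqrt L+L+t^{(N+1)/3-1+(N+1)/2}\le3L.
\]
As $L^2\le\kappa$, we obtain $\cR\le C(L+h\kappa)$.

\emph{Case $p\le1$.} We first discard all but one dyadic slice of $\cH$. Let
\[
\cH_l=\{j\in\cH:\ 2^{-l-1}\kappa<g_j\le2^{-l}\kappa\},\qquad l=0,1,\ldots
\]
We claim that there is an $l$ with $2^{-l}\kappa\geq L$ and
\begin{equation}\label{slice}
\tilde{\bm J}:=\bm J_{\cB}+\bm J_{\cH_l}\succeq\frac{\bm I}{C(l+1)^2}.
\end{equation}
If $p=0$, then $\bm J_{\cB}\succeq\bm I/2$ and $l=0$ will do. If $p=1$, let $\bm z$ be the leading unit eigenvector of $\bm J_{\cH}$. Then $\bm J_{\cB}\succeq(\bm I-\bm z\bm z')/2$. Since $\sum_l(l+1)^{-2}<2$, some slice has $\bm z'\bm J_{\cH_l}\bm z\geq1/(4(l+1)^2)$. That slice is nonempty, so $2^{-l}\kappa\geq L$. For $\bm x=a\bm z+\bm x_\perp$ with $\bm x_\perp$ orthogonal to $\bm z$, the triangle inequality and $\bm J_{\cH_l}\preceq\bm I$ give
\[
(\bm x'\tilde{\bm J}\bm x)^{1/2}\geq\max\Big\{\frac{|\bm x_\perp|}{\sqrt2},\ \frac{|a|}{2(l+1)}-|\bm x_\perp|\Big\},
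\]
which proves \eqref{slice}.

By \eqref{slice}, the design formed by $\cB\cup\cH_l$ has efficient variance at most $C(l+1)^2$ and maximal leverage at most $C(l+1)^2h$. Normalise it afresh and apply Lemma \ref{lem:split} with
\[
g_0=L,\qquad g_+=2^{-l}\kappa,\qquad g_-=g_+/2,\qquad t=g_+^{1/(2N+1)}.
\]
Whatever its value of $p$, we have $B_t\le\sqrt L+3g_+^{\alpha_k}$, and so $B_t^2\le Cg_+$. A set $K$ for the smaller design is also one for the original design. Therefore
\[
\cR\le C(l+1)^2\Big\{\sqrt L+2^{-l\alpha_k}L+(l+1)^22^{-l}h\kappa\Big\}.
\]
Since $2^l\le\kappa$ and $\alpha_k>0$, we have $(l+1)^2\le C\sqrt L$. The factors $(l+1)^22^{-l\alpha_k}$ and $(l+1)^42^{-l}$ are bounded. Hence $\cR\le C(L+h\kappa)$.
\end{proof}

\end{document}
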